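# Power Control with Lookahead for General I.I.D. Energy Arrivals: State Reduction and the Worst-Case Cost of a Finite Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting transmitter with a finite battery communicates over an additive white Gaussian noise channel. It sees the next $w\ge1$ energy arrivals, which are i.i.d. with an arbitrary known distribution of positive mean. We show that the $(w+1)$-dimensional state of the Bellman equation can be replaced, with no loss of throughput, by two polygonal chains that have $O(\log w)$ vertices with high probability. Consequently, a policy achieving a fraction $1-\epsilon$ of the maximum throughput can be computed in $N^{O(\log N)}$ operations for every window and SNR, where $N=1/(p\epsilon)$ and $p$ is the mean-to-capacity ratio. We also bound the gap to the offline throughput by an explicit function of the window that does not involve the SNR. Among distributions with full-recharge probability $r$, this bound is asymptotically exact as $r\to0$, uniformly in $w$. Among distributions with a given $p\le1/2$, the worst-case gap has order $(1+pw)^{-2}$.

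## I. Introduction

A transmitter (TX) that runs on harvested energy faces two risks. Spending quickly may leave its battery empty, while saving may cause later arrivals to overflow. How well it balances them depends on what it knows about the future.

In offline power control all arrivals are known, and the optimal cumulative consumption is a string pulled taut between two barriers [2], [3]. In online power control with i.i.d. arrivals, the battery level is the only state variable. For that model, Shaviv and Özgür [4] showed that a fixed fraction policy is within $\frac12\log e\approx0.72$ bit of an upper bound that also holds offline, and Yang and Chen [5] found a maximin optimal policy.

Zibaeenejad, Yang, and Chen [1] connected the two models by letting the TX see the next $w$ arrivals. They gave a Bellman equation with a state of dimension $w+1$, solved the problem for Bernoulli arrivals, and proposed a heuristic for other distributions. More recently, Wu et al. [6] designed policies for one-step lookahead and assessed them by simulation. These works leave two questions open for a general distribution. Can a long window be used nearly optimally without work exponential in $w$? And how long must the window be to approach the offline throughput?

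This paper addresses both questions for i.i.d. arrivals and $w\ge1$. For the first, we show that the window splits into a part on which the actions are forced and a part described by two short polygonal chains (Theorem 1). This gives a quasi-polynomial approximation scheme for the optimal policy and its throughput (Theorem 2). If a small additive error is also allowed, its cost depends on the accuracy alone (Corollary 1). For the second question, we bound the gap to the offline throughput in terms of the window measured in mean recharge times (Theorem 3). Bernoulli arrivals are asymptotically the worst case for a given small probability of a full recharge (Theorem 4). They are far from the worst case when only the mean is given and the window is long (Theorem 5).

Several of our tools come from elsewhere. The two chains form the funnel of the shortest-path algorithm of Lee and Preparata [7], and the forced part is a planning horizon in the sense of [8]. The size of the chains is controlled by a theorem of Sparre Andersen [9], which has been used in a similar way to prune changepoint detectors [10]. The policy behind Theorem 3 averages hindsight solutions. Related policies appear in [11] and [13], and a genie is used for Bernoulli arrivals in [1]. We account for its loss by the compensated coupling of [12]. The main new step there is a three-walk coupling, which shows that the hindsight solution has the "new better than used" property of reliability theory [14].

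Section II defines the model. Section III presents the state reduction and the algorithm, and Section IV treats the gap to the offline throughput. Section V concludes. Proofs are in the appendices.

*Notation:* $\log$ has base 2 and $\ln$ has base $e$. The symbols $\vee$ and $\wedge$ denote the pointwise maximum and minimum, and $x^+=x\vee0$. For a positive random variable $Z$, we write $D(Z)\triangleq\ln\mathbb EZ-\mathbb E\ln Z$.

## II. Problem Definitions

We use the model of [1]. The arrivals $E_\tau$ are i.i.d. with distribution $P_E$. The battery has capacity $B$ and starts at $B_1=B$. In slot $\tau$ the TX spends $A_\tau$, subject to
$$0\le A_\tau\le B_\tau,\qquad B_{\tau+1}=\min\{B_\tau-A_\tau+E_{\tau+1},B\},\tag{1}$$
and earns $\mathcal R(A_\tau)=\frac12\log(1+\gamma A_\tau)$. Unrolling (1) shows that nonnegative actions are feasible exactly when
$$\sum_{\tau=i}^jA_\tau\le B+\sum_{\tau=i+1}^jE_\tau\qquad\text{for all }1\le i\le j.\tag{2}$$

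**Definition 1.** A policy has *window* $w$ if each $A_\tau$ is a measurable function of $(E_t)_{t\le\tau+w}$. Its *throughput* is $\liminf_{T\to\infty}\frac1T\sum_{\tau=1}^T\mathbb E\mathcal R(A_\tau)$. The supremum over such policies is $\Gamma_w^*$, and $\Gamma_\infty^*$ is the offline value.

Private randomization does not help, because (2) is linear and $\mathcal R$ is concave. Replacing $E_\tau$ by $E_\tau\wedge B$ does not change (1), so we assume $E_\tau\le B$. Define
$$p\triangleq\frac{\mathbb EE_1}{B},\qquad r\triangleq\Pr\{E_1=B\},\qquad T_{\rm r}\triangleq\mathbb E\min\{n:E_1+\dots+E_n\ge B\}.$$
These are the *mean-to-capacity ratio*, the *full-recharge probability*, and the *mean recharge time*. Throughout, $p>0$ and $w\ge1$. Wald's identity gives $1/p\le T_{\rm r}\le2/p$, and clearly $T_{\rm r}\le1/r$. Bernoulli arrivals take only the values $0$ and $B$, so they have $p=r=1/T_{\rm r}$.

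## III. A Logarithmic-Size State for the Bellman Equation

### A. The Funnel

Since the TX knows $E_{\tau+1}$, it can spend in slot $\tau$ whatever would otherwise overflow. We may therefore consider only policies without overflow. Put $C_j=A_1+\dots+A_j$. By (1), such policies are described by nondecreasing sequences with $C_0=0$ and
$$l_j\le C_j\le u_j,\qquad l_j\triangleq\sum_{t=2}^{j+1}E_t,\quad u_j\triangleq B+\sum_{t=2}^{j}E_t.$$
We call $[l_j,u_j]$ *gate* $j$. In slot $\tau$ the TX knows the gates up to $n=\tau+w-1$, and the next gate is
$$[l_{n+1},u_{n+1}]=[\,l_n+E_{n+2},\ l_n+B\,].\tag{3}$$
The following definition allows some constraints to be omitted.

**Definition 2.** A *configuration* consists of a start point $(s,x)$, an end time $n>s$, and constraints $C_j\le u_j$ for $j\in\mathcal U$ and $C_j\ge l_j$ for $j\in\mathcal L$. Here $\mathcal U,\mathcal L\subseteq\{s+1,\dots,n\}$ both contain $n$, and $x\le u_j$ for all $j\in\mathcal U$. A *path* is a nondecreasing sequence $(C_j)_{j=s}^n$ with $C_s=x$ that meets the constraints. It is *taut* if its slope increases only at active upper constraints and decreases only at active lower constraints.

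Every path ends in $I=[x\vee l_n,u_n]$. For a concave Lipschitz function $f$, let $F_f(C)=\sum_{j=s+1}^nf(C_j-C_{j-1})$.

**Lemma 1.** The following hold for every configuration and every such $f$.

1. Exactly one taut path ends at each point of $I$. It maximizes $F_f$ among paths with that end.
2. Let $P^-$ and $P^+$ be the taut paths to the lower and upper ends of $I$. They agree up to some time $s'$, and $P^-<P^+$ afterwards. On $[s',n]$, $P^+$ is convex and $P^-$ is concave.
3. The *projection* $(C\vee P^-)\wedge P^+$ of a path $C$ is a path with the same end and no smaller $F_f$.
4. If $x$ and the constraints are integers, then so is $P^+_{s'}$, and part 3 holds for integer paths with $\lfloor P^\pm\rfloor$ in place of $P^\pm$.

We call $(P^-,P^+)$ the *funnel*, the common part its *trunk*, and $(s',P^+_{s'})$ its *apex*. The parts after the apex are its two *sides*. A *bend* is a time in $(s',n)$ at which a side changes slope.

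The funnel of slot $\tau$ is that of the configuration with start $(\tau-1,C_{\tau-1})$ and all the gates $\tau,\dots,n$, where $n=\tau+w-1$. The *reduced state* consists of its apex, its two sides, and $l_n$.

**Theorem 1.** For every $P_E$ and every $w\ge1$:

1. Every policy with window $w$ can be modified, without lowering its throughput, so that $P^-_\tau\le C_\tau\le P^+_\tau$ in every slot $\tau$.
2. Under such a policy the trunk is executed whatever arrives later. The next reduced state and the piece added to the trunk are determined by the current reduced state, by $E_{\tau+w+1}$, and, if the trunk has length zero, by $A_\tau$.
3. In any slot, the probability that a side has $k$ or more bends is at most $w(w+1)2^{-k}$.

The reward of each trunk piece can be credited when that piece appears. The reduced state is then a controlled Markov state for the problem. With probability at least $1-\epsilon$, it consists of $O(\log(w/\epsilon))$ numbers.

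*Remark 1.* For Bernoulli arrivals, a visible arrival shrinks a gate to a point, and the trunk leading to that gate is the uniform allocation. When no arrival is visible, both sides are straight. These are the two modes of the optimal policy in [1].

### B. Computing a Nearly Optimal Policy

On a grid of $M$ energy levels, the Bellman equation of [1] has $M^{w+1}$ states. The reduced state removes this exponential dependence. Below, an *operation* is an arithmetic operation, a comparison, or an evaluation of $\mathcal R$ or of a given distribution function.

**Theorem 2.** Let $0<\epsilon\le1/2$ and $N=1/(p\epsilon)$. Given the system parameters and the distribution function of $P_E$, a deterministic algorithm using $N^{O(\log N)}$ operations returns a number $g\ge(1-\epsilon)\Gamma_w^*$ and a policy with window $w$ whose throughput is at least $g$. The implied constant is absolute.

**Corollary 1.** If the distribution functions of the sums $E_1+\dots+E_h$ are also given, then a policy with window $w$ and throughput at least $(1-\epsilon)\Gamma_w^*-\epsilon$ can be computed in $(1/\epsilon)^{O(\log(1/\epsilon))}$ operations. This count does not depend on $w$, $B$, $\gamma$, or $P_E$.

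*Remark 2.* The proof of Theorem 2 uses only that $\mathcal R$ is concave and nondecreasing with $\mathcal R(0)=0$.

## IV. Worst-Case Gap to the Offline Throughput

### A. An Upper Bound

Let $X$ be exponential with mean one. For $x\ge0$, define
$$J(x)\triangleq D(x+X)=\ln(1+x)-\int_0^\infty e^{-t}\ln(x+t)\,dt.$$
This function is continuous, and it is decreasing because $J'(x)=\frac1{1+x}-\mathbb E\frac1{x+X}<0$. The value $J(0)$ is Euler's constant, and Taylor's theorem gives $J(x)\le1/(2x^2)$.

For $c>0$, consider the backward recursion
$$\eta_\tau(c)=\big(\min\{c+\eta_{\tau+1}(c),B\}-E_{\tau+1}\big)^+.\tag{4}$$
We take the increasing limit of the solutions that start from zero at a time tending to infinity. Informally, $\eta_\tau(c)$ is the largest leftover from slot $\tau$ that is useful to a TX aiming to spend $c$ per slot. The *genie policy* chooses $a\in[0,B_\tau]$ to maximize the strictly concave function
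$$\ln(1+\gamma a)+\int_0^\infty\mathbb E\big[\min\{B_\tau-a,\eta_\tau(c)\}\,\big|\,B_\tau,E_{\tau+1},\dots,E_{\tau+w}\big]\frac{dc}{(c+1/\gamma)^2}.\tag{5}$$

**Theorem 3.** For every $P_E$, $B$, $\gamma$, and $w\ge1$,
$$\Gamma_\infty^*-\Gamma_w^*\le\frac{\log e}{2}\,(1-r)^w\,J\!\left(\frac{w-1}{T_{\rm r}}\right).\tag{6}$$
The same bound holds with $\Gamma_w^*$ replaced by the throughput of the genie policy.

*Remark 3.* If $w-1$ is at least one, two, or five mean recharge times, the gap is below $0.070$, $0.032$, or $0.009$ bit, respectively, for every distribution and SNR.

The proof rests on an inequality for ruin probabilities. A *$c$-walk* at level $y\ge0$ is *ruined* if $y<c$. Otherwise it moves to $y-c+E$, where $E$ is a fresh arrival, and it *overflows* and stops if the new level is at least $B$. Let $\rho(y,c)$ be the probability that it is eventually ruined without having overflowed.

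**Lemma 2.** If $c\le c_1\wedge c_2$, $y\ge y_1\vee y_2$, and $y/c\ge y_1/c_1+y_2/c_2$, then
$$\rho(y,c)\le\rho(y_1,c_1)\,\rho(y_2,c_2).$$

### B. Lower Bounds

The function $J$ in (6) cannot be improved.

**Theorem 4.** Let $\Delta(r,w)$ be the supremum of $\Gamma_\infty^*-\Gamma_w^*$ over all $B$, $\gamma$, and $P_E$ with full-recharge probability $r\in(0,1)$. As $r\to0$,
$$\Delta(r,w)=(1-o(1))\,\frac{\log e}{2}\,(1-r)^wJ\big((w-1)r\big)$$
uniformly in $w\ge1$. Bernoulli arrivals with $\gamma\to\infty$ attain this asymptotic value.

If only the mean is fixed, the worst-case gap no longer decays exponentially.

**Theorem 5.** There are absolute constants $K_1,K_2>0$ such that, for $0<p\le1/2$ and $w\ge1$,
$$\frac{K_1}{(1+pw)^2}\le\sup\big(\Gamma_\infty^*-\Gamma_w^*\big)\le\frac{K_2}{(1+pw)^2}.$$
The supremum is over all $B$, $\gamma$, and $P_E$ with mean-to-capacity ratio $p$. The lower bound holds at mean SNR $\gamma pB=1$ for a two-point distribution that depends on $p$ and $w$.

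*Remark 4.* To guarantee a small gap $\epsilon$ for all distributions with a given $p\le1/2$, a window of order $1/(p\sqrt\epsilon)$ is therefore necessary and sufficient. Bernoulli arrivals need only $O(p^{-1}\log(1/\epsilon))$. In particular, Theorem 2 cannot be obtained by cutting the window to logarithmic length.

## V. Conclusion

For general i.i.d. arrivals, the state needed for optimal lookahead control typically has logarithmic size, and nearly optimal policies can be computed in quasi-polynomial time. The window needed to approach the offline throughput is governed, in the worst case, by the mean recharge time.

Our algorithm is not polynomial, and we have not tried to make its constants practical. Whether a polynomial scheme exists is left open, as are the best constants in Theorem 5.

## Appendix A. Proofs of Results in Section III

**Proof of Lemma 1.** *Part 1.* The paths with a given end form a compact convex set. It is nonempty, since one may take $C_j=x\vee l_j$ for $s<j<n$. For strictly concave $f$ the maximizer of $F_f$ is unique. It is taut, since otherwise a small change of one $C_j$ would bring two adjacent increments closer together.

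Conversely, let $P$ be taut with increments $a_j$, let $C$ have the same end, and let $f'$ be the right derivative. Concavity and summation by parts give
$$F_f(C)-F_f(P)\le\sum_{j=s+1}^{n-1}\big(f'(a_j)-f'(a_{j+1})\big)(C_j-P_j)\le0.$$
This proves optimality for every $f$, and hence uniqueness.

*Parts 2 and 3.* If $C$ and $P$ are paths, so are $C\vee P$ and $C\wedge P$. In each slot the two new increments lie between the two old ones and have the same sum. Thus
$$F_f(C\vee P)+F_f(C\wedge P)\ge F_f(C)+F_f(P).$$
Since $C\wedge P^-$ ends where $P^-$ does, part 1 gives $F_f(C\vee P^-)\ge F_f(C)$. Likewise $F_f(C\wedge P^+)\ge F_f(C)$. This proves part 3.

Taking $C=P^+$ and $f$ strictly concave gives $P^-\le P^+$. If the two paths meet at some time, their initial segments solve the same strictly concave problem and coincide. After their last meeting, $P^+$ cannot touch a lower constraint and $P^-$ cannot touch an upper one. Tautness then gives part 2.

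*Part 4.* Replace $f$ by its linear interpolation at the integers. The paths $P^\pm$ start, end, and change slope only at integer heights. If $s<s'<n$, one of them changes slope at $s'$, so the apex is always an integer point. On a straight piece of slope $a$, the path $\lfloor P^\pm\rfloor$ has increments in $\{\lfloor a\rfloor,\lceil a\rceil\}$ with the same sum as those of $P^\pm$. It therefore has the same $F_f$ and is also optimal, so the proof of part 3 applies. ∎

We use the following theorem of Sparre Andersen [9]. For a random walk with $m$ i.i.d. continuously distributed steps, the number $K$ of linear pieces of its greatest convex minorant is distributed as a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1m$. Hence $\mathbb E2^K=m+1$, and
$$\Pr\{K\ge k\}\le(m+1)2^{-k}.\tag{7}$$
This bound extends to every step distribution. Indeed, add independent continuous noise of vanishing amplitude to the steps. Every corner of the minorant survives a small perturbation, so Fatou's lemma applies. The same bound holds for concave majorants.

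**Proof of Theorem 1.** *Part 1.* For $\tau=1,2,\dots$ in turn, replace $(C_j)_{j=\tau-1}^{\tau+w-1}$ by its projection onto the funnel of slot $\tau$. The value $C_j$ is changed only in rounds $\tau\le j$, which use information available in slot $j$. The result is thus a policy with window $w$ and the required property. By Lemma 1, the first $T$ rounds do not lower the total reward of slots $1,\dots,T+w$, and they settle the first $T$ actions. The reward of the first $T$ slots therefore falls by at most $w\mathcal R(B)$.

*Part 2.* Let $Q$ be either boundary of the funnel of slot $\tau+1$. Project $(C_{\tau-1},Q_\tau,\dots,Q_n)$ onto the funnel of slot $\tau$. This fixes the values at times $\tau-1$, $\tau$, and $n$, and does not lower the reward. By strict concavity, $Q$ is unchanged, so it lies in the old funnel up to time $n$.

Thus $Q$ follows the old trunk, or starts at $(\tau,C_\tau)$ if that trunk has length zero. From there it is the best path through the old funnel to an extreme reachable point of gate $n+1$. That gate is given by (3), which proves the claim.

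*Part 3.* Suppose the upper side has $K\ge1$ bends, the first at time $j$. On $[j,n]$ it is convex, lies below $u$, and equals $u$ at its bends and at $n$. It is therefore the greatest convex minorant of $u$ on $[j,n]$, and it has $K$ pieces. The lower side is symmetric. Sum (7) over $m=n-j\le w-1$ and over the two sides. ∎

**Proof of Theorem 2.** Set
$$T=\Big\lceil\frac6{p\epsilon}\Big\rceil,\quad M=\Big\lceil\frac{6T}\epsilon\Big\rceil,\quad\delta=\frac BM,\quad k=\Big\lceil\log\frac{6T^3}{p\epsilon}\Big\rceil,\quad\theta=1-\frac\epsilon3.$$

*Step 1: a finite lattice problem.* Let $v$ be the optimal expected total reward over $T$ slots, starting from a full battery with window $w$. By (2), any $T$ consecutive actions of a policy are feasible for this problem, with earlier arrivals acting as private randomness. Hence $\Gamma_w^*\le v/T$. Spending every arrival at once shows that $v\ge pT\mathcal R(B)$.

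The lattice problem has arrivals $\hat E_t=\delta\lceil E_t/\delta\rceil$ for $t\le T$ and $\hat E_{T+1}=B$. Its actions are multiples of $\delta$, and its reward is $f(a)=\mathcal R(a+\delta)$. Its optimal value $\hat v$ is at least $v$. To see this, simulate the unrounded arrivals with private randomness, run a policy for the original problem, remove overflow, and round each $C_j$ down to a multiple of $\delta$. No action decreases by more than $\delta$.

Conversely, if $\hat A_1,\dots,\hat A_T$ are feasible lattice actions, the actions $\theta(\hat A_\tau+\delta)$ satisfy (2), because $\theta(B+2T\delta)\le B$. They earn at least $\theta$ times the lattice reward. From now on we take $\delta$ as the unit of energy.

*Step 2: exact pruning.* Reveal the gates in stages $n=1,\dots,T$. The window constraint says that $C_{n-w+1}$ must be fixed before gate $n+1$ is revealed. For a configuration $\sigma$ with start time $s\ge n-w$, let $V(\sigma)$ be the optimal expected reward of slots $s+1,\dots,T$, subject to the constraints of $\sigma$ and to all later gates.

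*Prune* $\sigma$ to $\sigma'$ by moving the start to the apex and keeping only gate $n$ and the constraints at which the sides bend. If the start reaches time $n$, keep only the start point and $l_n$. The two sides are still taut in $\sigma'$, so they form its funnel. By part 4 of Lemma 1, both problems can be restricted to paths between $\lfloor P^-\rfloor$ and $\lfloor P^+\rfloor$. The projection is allowed by the window, since every $C_j$ with $j>s$ may depend on gate $n$. Hence
$$V(\sigma)=\big(\text{reward of }\lfloor P^+\rfloor\text{ along the trunk}\big)+V(\sigma').$$

An exact dynamic program therefore does the following at stage $n$.

1. Prune the configuration and collect the trunk reward.
2. If the apex time is $s'=n-w$, choose an integer $C_{s'+1}$ between $\lfloor P^-_{s'+1}\rfloor$ and $\lfloor P^+_{s'+1}\rfloor$. Collect its reward and move the start there.
3. If $n<T$, append gate $n+1$ according to (3).

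Gate $T$ is a single point, so the last pruning completes the path.

This path might violate constraints that were deleted. To repair it, project it onto the integer funnels of stages $T,T-1,\dots,1$, in that order. By backward induction, the path entering the projection of stage $n$ passes through that stage's apex and satisfies its pruned constraints and all later gates. The projection restores the constraints deleted at stage $n$, changes nothing from time $n$ onward, and does not lower the reward. Only stages with start time below $j$ can change $C_j$, and these have $n\le j+w-1$. The repaired path is thus a feasible policy with window $w$.

*Step 3: few configurations are needed.* We claim that after every pruning, the polygon through the retained upper points is the greatest convex minorant of the full sequence $u$ between the first and last of those points.

Assume this at stage $n$. The upper side at stage $n+1$ is convex, and its bends are among the points retained at stage $n$. From its first bend onward it lies below those points and below $u_{n+1}$. By convexity it lies below the chords joining consecutive retained points, and hence below every $u_j$ in its range. It equals $u$ at its bends and at $n+1$. This proves the claim, and the lower side is symmetric.

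By (7) and a union bound over time intervals, whatever decisions are made, a side with $k$ or more bends occurs with probability at most $T^32^{-k}$. Give value zero to every pruned configuration with such a side, and let $\tilde v$ be the optimum of this truncated program. By Jensen's inequality, no path earns more than $T\mathcal R(B+\delta)\le2T\mathcal R(B)$. Following the exact optimal decisions until truncation gives
$$\tilde v\ge\hat v-2T^42^{-k}\mathcal R(B)\ge(1-\epsilon/3)\,v.$$
The truncated program yields a lattice policy with expected reward at least $\tilde v$. If truncation occurs, that policy continues the procedure of Step 2 with arbitrary decisions.

Each remaining configuration is specified by $O(k)$ integer points of $[0,T]\times[0,TM]$, so there are $N^{O(\log N)}$ of them. Taut paths can be computed in polynomial time [3], [7]. Backward induction therefore takes $N^{O(\log N)}$ operations.

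*Step 4: the infinite horizon.* Run the resulting real policy for $T$ slots. Then stay silent until the arrivals since the end of the block total at least $B$, and start a new block in that slot. The cycles are i.i.d. with mean length at most $T+2/p$. By the renewal reward theorem, the throughput is at least
$$g=\frac{\theta\tilde v}{T+2/p}\ge(1-\epsilon/3)^3\,\frac vT\ge(1-\epsilon)\Gamma_w^*.$$
The proof remains valid if $p$ is replaced by a positive lower bound on it. ∎

**Proof of Corollary 1.** If $p>\epsilon^2$, apply Theorem 2. Otherwise put $h=\lfloor\epsilon^2/p\rfloor$, $\alpha=pB/\epsilon$, and $\theta=1/(1+2\epsilon)$, so that $h\alpha\le\epsilon B$.

Group the slots into blocks of length $h$. Consider the coarse system whose arrivals $\bar E_i$ are the block sums, with gain $\gamma/h$, window $\lceil w/h\rceil$, and optimal throughput $\bar\Gamma^*$. Its mean-to-capacity ratio is at least $1-(1-p)^h\ge\epsilon^2/4$.

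Since $\mathcal R(a)-\mathcal R(a\wedge\alpha)\le a/\alpha$, capping actions at $\alpha$ lowers the throughput by at most $\epsilon$. The same holds for capping coarse actions at $h\alpha$.

Given a capped original policy, take $\theta$ times its block totals as coarse actions, simulating the individual arrivals privately. By (2), their sum over blocks $i,\dots,j$ is at most $\theta\big(h\alpha+B+\sum_{m=i+1}^j\bar E_m\big)$, so they are feasible. Concavity gives $\bar\Gamma^*\ge\theta(\Gamma_w^*-\epsilon)$.

Conversely, given capped coarse actions $\bar A_i$, spend $\theta\bar A_i/h$ in each slot of block $i+2$. This needs only window $w$. On an interval running from block $i+2$ to block $j+2$, the consumption is at most $\theta\big(2h\alpha+B+\sum_{m=i+3}^j\bar E_m\big)$, so (2) holds.

Applying Theorem 2 to the coarse system now gives throughput at least $\theta\big((1-\epsilon)\bar\Gamma^*-\epsilon\big)\ge(1-5\epsilon)\Gamma_w^*-2\epsilon$. Replace $\epsilon$ by $\epsilon/5$. ∎

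## Appendix B. Proofs of Results in Section IV-A

**Proof of Lemma 2.** Run independent $c_1$- and $c_2$-walks from $y_1$ and $y_2$, advancing one at a time. Feed every arrival that either of them uses to a $c$-walk started at $y$. We reuse $y,y_1,y_2$ for the current levels and put
$$N(h)=\Big\lfloor\frac{y-h}{c}\Big\rfloor^+,\qquad N_i(h)=\Big\lfloor\frac{y_i-h}{c_i}\Big\rfloor^+.$$
We maintain the two conditions
$$\text{(a)}\ \ \frac yc\ge\frac{y_1}{c_1}+\frac{y_2}{c_2},\qquad\text{(b)}\ \ N(h)\ge N_1(h)+N_2(h)\quad\text{for all }h\ge0.$$
Initially (a) is assumed. Condition (b) is trivial for $h\ge y$. For $h<y$, it follows from (a) and $(y_i-h)^+\le y_i(1-h/y)$ by taking integer parts.

Continue as long as neither of the first two walks has overflowed and at least one is not ruined. Advance the one with the larger $y_i-c_i$, say the first, and let $h_0=y_1-c_1\ge0$. Condition (b) at $h_0$ gives $y-c\ge h_0$. So the third walk is not ruined, and it overflows in this step if the first one does. If the third walk overflows alone, we keep updating its level for bookkeeping.

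First subtract $c$ from $y$ and $c_1$ from $y_1$. This preserves (a). For $h\le h_0$ both sides of (b) fall by one, and for $h>h_0$ its right side is zero.

Next add the arrival $E$ to both levels. This preserves (a), because $c\le c_1$. For $h\ge E$, the new (b) follows from the old (b) at $h-E$, since $N_2$ is nonincreasing. For $h<E$, the old (a) gives
$$\frac{y+E-h}{c}\ge\frac{y_1+E-h}{c_1}+\frac{y_2}{c_2},$$
and we take integer parts.

When this phase ends, any unfinished walk continues with fresh arrivals. The choice of which walk to advance depends only on the past, so the third walk receives i.i.d. arrivals. If the phase never ends, the third walk is never ruined. If it ends by an overflow, the third walk has overflowed too. Thus the third walk can be ruined without overflow only if both of the others are. ∎

**Proof of Theorem 3.** We use the reward $U(a)=\ln(1+\gamma a)$ and multiply by $\frac12\log e$ at the end. Put $\kappa=1/\gamma$ and $m(dc)=(c+\kappa)^{-2}dc$ on $(0,\infty)$. Then $U(a)=\int(a\wedge c)\,m(dc)$ and $U'(a)=m((a,\infty))$.

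*Step 1: accounting for the loss.* Define
$$\Lambda_\tau(b,a)=\int\big[\,b\wedge(c+\eta_\tau)-a\wedge c-(b-a)\wedge\eta_\tau\,\big]\,m(dc)\ge0,$$
and let $\xi_\tau=(c+\eta_\tau)\wedge B$. By (1) and (4),
$$B_{\tau+1}\wedge\xi_{\tau+1}=(B_\tau-A_\tau)\wedge\eta_\tau+E_{\tau+1}\wedge\xi_{\tau+1}.$$
Hence every feasible policy, including an offline one, satisfies
$$U(A_\tau)+\Lambda_\tau(B_\tau,A_\tau)=\int\big[B_\tau\wedge\xi_\tau-B_{\tau+1}\wedge\xi_{\tau+1}+E_{\tau+1}\wedge\xi_{\tau+1}\big]\,m(dc).$$
The first two terms telescope, with a remainder of at most $\gamma B$ in absolute value. The mean of the third depends on neither $\tau$ nor the policy. Since $\Lambda_\tau\ge0$, that mean bounds the offline throughput. It is thus enough to prove that the genie policy has
$$\mathbb E\Lambda_\tau(B_\tau,A_\tau)\le(1-r)^wJ\big((w-1)/T_{\rm r}\big).$$

*Step 2: the loss in one slot.* Condition on all arrivals up to $\tau+w$. Write $b=B_\tau$, and let $e_1,\dots,e_w$ be the window. Let $Y(x)=m\{c:\eta_\tau(c)>x\}$, which is nonincreasing in $x$.

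The concave function $t\mapsto t\wedge c+(b-t)\wedge\eta_\tau$ has maximum $b\wedge(c+\eta_\tau)$ on $[0,b]$. Its derivative is $\mathbf 1\{c>t\}-\mathbf 1\{\eta_\tau(c)>b-t\}$ almost everywhere. Both indicators are nondecreasing in $c$, so
$$\Lambda_\tau(b,a)=\int_0^a\big(Y(b-t)-U'(t)\big)^+dt+\int_a^b\big(U'(t)-Y(b-t)\big)^+dt.$$
Put $\psi(Y,v)=\min\{\mathbb E(Y-v)^+,\mathbb E(v-Y)^+\}$. By (5), the genie policy minimizes the conditional mean of $\Lambda_\tau$. Since $U'(t)-\mathbb EY(b-t)$ is decreasing, the minimum is
$$\lambda=\int_0^b\psi\big(Y(b-t),U'(t)\big)\,dt.$$
If some $e_j=B$, then (4) shows that the window determines $\eta_\tau$, so $\lambda=0$. The other case has probability $(1-r)^w$. It remains to show that $\lambda\le J((w-1)/T_{\rm r})$ always.

*Step 3: removing the window.* Let $S=e_1+\dots+e_w$. Let $\eta^-$ and $\eta^+$ be the values of $\eta_\tau$ obtained from (4) when $c+\eta_{\tau+w}$ is replaced by $0$ and by $\infty$. Unrolling (4) shows that $\eta_\tau>x$ holds exactly when
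$$\eta^->x,\qquad\text{or}\qquad\eta^+>x\ \text{ and }\ wc+\eta_{\tau+w}(c)>x+S.$$
Each of the three inequalities defines an upper interval of values of $c$. So $Y(x)$ is obtained by clipping
$$\tilde Y(x)=m\{c:wc+\eta_{\tau+w}(c)>x+S\}$$
to an interval determined by the window. Clipping cannot increase $\psi(\cdot,v)$. If $v$ is outside the interval, one of the two expectations vanishes, and otherwise neither increases.

The function $\tilde Y$ is nonincreasing and bounded by $U'(0)$. It is also continuous, because $wc+\eta_{\tau+w}(c)$ increases at rate at least $w$. Let $a$ be the largest $t\in[0,b]$ with $\mathbb E\tilde Y(b-t)\le U'(t)$, and note that equality holds if $a<b$. Put $Y_*=\tilde Y(b-a)$. Using the first term of $\psi$ for $t\le a$ and the second for $t>a$ gives
$$\psi\big(\tilde Y(b-t),U'(t)\big)\le\psi\big(Y_*,U'(t)\big).$$
The substitution $v=U'(t)$ now yields
$$\lambda\le\int_0^\infty\psi(Y_*,v)\frac{dv}{v^2}=D(Y_*).\tag{8}$$
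The last equality follows by integrating separately below and above $v=\mathbb EY_*$.

*Step 4: comparison with an exponential variable.* Let $\beta=b-a+S$. If $\beta=0$, then $Y_*$ is constant and $\lambda=0$. So assume $\beta>0$.

As an increasing limit of continuous nondecreasing functions, $\eta_{\tau+w}(\cdot)$ is nondecreasing and lower semicontinuous. Hence
$$\{c:wc+\eta_{\tau+w}(c)>\beta\}=(c_*,\infty)$$
for some $c_*\le\beta/w$, and $Y_*=1/(\kappa+c_*)$. Define $L\in[1,\infty]$ by $c_*=\beta/(w-1+L)$.

By (4), $c+\eta_{\tau+w}(c)>y$ holds exactly when the $c$-walk from $y$, driven by the arrivals after $\tau+w$, is ruined without overflow. Those arrivals are independent of the conditioning. For $z>0$ and $c_z=\beta/(w-1+z)$, it follows that
$$\Pr\{L>z\}=\rho(zc_z,c_z).$$
Since $c_z$ decreases and $zc_z$ does not decrease in $z$, Lemma 2 gives
$$\Pr\{L>z_1+z_2\}\le\Pr\{L>z_1\}\Pr\{L>z_2\}.\tag{9}$$

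A $c$-walk from $zc$ needs at least $\lfloor z\rfloor$ steps to be ruined. After that many steps its level is at least the sum of the arrivals received. Therefore $\Pr\{L>z\}\le\Pr\{E_1+\dots+E_{\lfloor z\rfloor}<B\}$, and so $\mu\triangleq\mathbb EL\le T_{\rm r}$.

Let $G(z)=\mathbb E(L-z)^+$. Integrating (9) over $z_2$ gives $G\le-\mu G'$ almost everywhere. Hence $G(z)\le\mu e^{-z/\mu}=\mathbb E(\mu X-z)^+$, so $L$ is dominated by $\mu X$ in the convex order. Consequently,
$$D(w-1+L)\le J\big((w-1)/\mu\big)\le J\big((w-1)/T_{\rm r}\big).\tag{10}$$

Finally, hold $c_*$ fixed and vary $\kappa$ in $Y_*=1/(\kappa+c_*)$. Then
$$\frac{\partial}{\partial\kappa}D(Y_*)=\mathbb EY_*-\frac{\mathbb EY_*^2}{\mathbb EY_*}\le0.$$
Letting $\kappa\downarrow0$ gives $D(Y_*)\le D(w-1+L)$ by monotone convergence. Together with (8) and (10), this completes the proof. ∎

## Appendix C. Proofs of Results in Section IV-B

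We again work with the reward $U$, and we put $\varphi(v)=v-1-\ln v\ge0$.

**Proof of Theorem 4.** The upper bound follows from Theorem 3 and $T_{\rm r}\le1/r$.

For the lower bound, take Bernoulli arrivals with $B=1$. Let $K$ be geometric on $\{1,2,\dots\}$ with mean $1/r$. Uniform allocation between arrivals gives offline throughput $r\,\mathbb E[KU(1/K)]$. By [1, Proposition 1 and Section V], the optimal throughput with window $w$ is the maximum of $r\,\mathbb EH_K$ over nonnegative sequences $(a_j)$ with sum at most one. Here $H_k=kU(1/k)$ for $k\le w$, and
$$H_k=\sum_{j=1}^{k-w}U(a_j)+wU\Big(\frac{b_{k-w+1}}{w}\Big)\quad\text{for }k>w,\qquad b_j=1-\sum_{i<j}a_i.$$

Subtracting $\ln\gamma$ turns the reward into $\ln(\kappa+a)$ without changing the gap. For $\kappa>0$ the objective is continuous on the feasible set, which is compact in the product topology. It also decreases as $\kappa\downarrow0$. Its maximum therefore converges to the maximum for the reward $\ln a$, which we now use.

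Write $a_j=\theta_jb_j$. A finite objective requires $0<\theta_j<1$. Let $n_j=k-j+1$ and $\ell(n)=n\ln n-(n-1)\ln(n-1)$. Telescoping $n_j\ln(b_j/n_j)$ gives
$$k\ln(1/k)-H_k=\sum_{j=1}^{k-w}\big[-\ln\theta_j-(n_j-1)\ln(1-\theta_j)-\ell(n_j)\big].$$
The minimum of $-\ln\theta-(n-1)\ln(1-\theta)$ over $\theta$ is $\ell(n)$, so every term is nonnegative. Given $K\ge j+w$, the variable $K-j+1$ is distributed as $w+K$. Also $r\sum_j\Pr\{K\ge j+w\}=(1-r)^w$. Minimizing over each $\theta_j$ shows that the limiting gap is at least
$$(1-r)^w\big[\ell(w+1/r)-\mathbb E\ell(w+K)\big]=(1-r)^w\int_0^1D(w+K-t)\,dt\ge(1-r)^wD(w+K).$$
Here we used $\ell(n)=1+\int_0^1\ln(n-t)\,dt$, and the fact that $D(x+Z)$ is nonincreasing in $x$ by Jensen's inequality.

It remains to show that $\liminf D(w+K)/J((w-1)r)\ge1$ along every sequence with $r\to0$. Passing to a subsequence, assume $rw\to x\in[0,\infty]$. We have $rK\to X$ in distribution, and
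$$D(w+K)=\mathbb E\,\varphi\Big(\frac{rw+rK}{rw+1}\Big).$$
If $x<\infty$, Fatou's lemma gives $\liminf D(w+K)\ge J(x)$, and $J$ is continuous. If $x=\infty$, it gives $\liminf(rw)^2D(w+K)\ge\frac12\mathbb E(X-1)^2=\frac12$, while $J((w-1)r)\le1/(2(w-1)^2r^2)$. The claim follows in both cases. ∎

**Proof of Theorem 5.** The upper bound follows from Theorem 3, $T_{\rm r}\le2/p$, and $J(x)\le\min\{J(0),1/(2x^2)\}$.

For the lower bound it suffices to treat $w\ge2/p$, since the gap is nonincreasing in $w$. Take $B=1$ and $\kappa=1/\gamma=p$. Let $E_\tau=1$ with probability $1/w$ and $E_\tau=e_0$ otherwise, where $e_0\in(0,p)$ makes the mean equal to $p$.

A cycle begins at a full recharge and lasts $K$ slots, where $K$ is geometric with mean $w$. At most $1+(K-1)e_0$ can be spent in it. An offline TX can spend exactly this amount at the constant rate $a_K=e_0+(1-e_0)/K$. For any other feasible actions $A_1,\dots,A_K$ in the cycle, the energy bound gives
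$$\sum_{j=1}^K\big(U(a_K)-U(A_j)\big)\ge\sum_{j=1}^K\varphi\Big(\frac{\kappa+A_j}{\kappa+a_K}\Big).\tag{11}$$

Condition on the arrivals up to the start of the cycle, which are independent of $K$. On $\{K\ge2w\}$, the first $w$ actions of a policy with window $w$ do not depend on $K$. The events $\{2w\le K<3w\}$ and $\{K\ge4w\}$ each have probability at least $4^{-4}$. Every value of $\kappa+a_K$ on the first event exceeds every value on the second by a factor of at least
$$1+\frac{(1-e_0)/(12w)}{2p+1/(4w)}\ge1+\frac1{51pw}.$$
For each $j\le w$, the ratio in (11) therefore differs from one by at least the square root of this factor throughout one of the two events. Since $\varphi$ is quadratic near one and monotone on each side of it, the mean of the right side of (11) is at least $K_0w/(pw)^2$ for an absolute constant $K_0>0$.

Cycles begin at rate $1/w$, and the unfinished cycle at the end of a finite horizon contributes a bounded expected amount. Hence every policy with window $w$ falls short of the offline throughput by at least $K_0/(pw)^2$. ∎
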